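\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Why Send Requests to All Servers?\\ \Large A Short Proof for First-Come First-Served Queues\\ with Memoryless Service and No Removal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a request is complete once any $k$ of $n$ servers have served it. A theorem of Shah, Lee and Ramchandran states that sending every request to all $n$ servers minimizes the average latency, provided that service is first-come first-served, service times are i.i.d.\ exponential, and unneeded copies are removed instantly. The arrival process may be any process independent of the service.

We give a short proof of this theorem. The servers of two systems are paired in order of the age of the requests they are serving. A one-paragraph induction then shows that, under full redundancy, the first $m$ requests have always had at least as many copies served as any $m$ requests have under the other policy. The same coupling gives the theorem's strict comparison of occupancy distributions, outside the degenerate case of empty systems, and the proof covers centralized and distributed buffers at once. It also repairs the argument in the arXiv version of the original paper, whose sample-path claim fails on an example with three servers.
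\end{abstract}

\section{Introduction}\label{sec:intro}

A file stored with an $(n,k)$ erasure code can be read from any $k$ of $n$ servers. A reader may therefore contact more than $k$ servers and cancel the outstanding reads after $k$ replies. The extra reads speed up this request, but they occupy servers that later requests could have used. How many servers should each request contact?

Shah, Lee and Ramchandran~\cite{SLR} answer this question in several settings. Their main result,~\cite[Theorem~2]{SLR}, covers every $k$ and every load. It concerns first-come first-served systems with i.i.d.\ exponential service times and instantaneous cancellation. It states that contacting all $n$ servers minimizes the average latency, even among policies that adapt to the state of the system. It also states that the resulting occupancy distribution is strictly smaller than under any fixed smaller number of contacts. Their proof combines a two-part induction hypothesis that ranges over future times, two counterfactual runs of each system, and a scheme of $n+1$ counters.

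This paper replaces that argument by one inequality. Number the requests in order of arrival. Let $x_b$ count the completed copies of request $b$ under full redundancy, and let $y_b$ count them under any other policy. In each system, rank the servers by the request they are serving, oldest first, and let servers of equal rank finish together. Then at all times
\[
\sum_{b\in J} y_b \;\le\; x_1+\cdots+x_{|J|}\qquad\text{for every finite set $J$ of requests.}
\]
Take $J$ to be the set of requests that the other policy has finished. The inequality says that full redundancy has finished at least as many.

The proof uses nothing beyond elementary properties of the Poisson process. Table~\ref{tab:summary} lists what is proved. The results of~\cite{SLR} on non-exponential service and on removal costs, which concern $k=1$ at high load, are not treated here.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|c|c|}
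\hline
Buffers & Competing policy & Conclusion for sending to all & Here & In~\cite{SLR}\\
\hline\hline
centralized & any & average latency and occupancy no larger & Thm.~\ref{thm:main} & Thm.~2\\
centralized & always fewer than $n$ copies & occupancy strictly smaller in distribution & Thm.~\ref{thm:strict} & Thm.~2\\
distributed & as in the rows above & the same two conclusions & Thm.~\ref{thm:distributed} & Thm.~6 (latency)\\
\hline
\end{tabular}
\caption{Results, for any $k\le n$, first-come first-served i.i.d.\ exponential service, and no removal cost. Strictness excludes the degenerate case of empty systems.}
\label{tab:summary}
\end{table}

Section~\ref{sec:literature} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:results} give the model and the results for a centralized buffer, and Sections~\ref{sec:model_dist} and~\ref{sec:results_dist} do so for distributed buffers. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:identity} shows why the original coupling has to be changed. Appendix~\ref{app:proofs} contains the proofs and does not depend on Appendix~\ref{app:identity}.

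\section{Related Literature}\label{sec:literature}

The model and the theorem are due to Shah, Lee and Ramchandran~\cite{SLR}, as is the plan of driving two systems by one sequence of events. Their separate proof for $k=1$ permutes the servers so that the busy ones come first. The ranking used here refines that permutation. The theorem is restated in the monograph of Aggarwal and Lan~\cite[Theorem~2.6]{AL} and is quoted in recent work~\cite{GIP}, but we know of no independent proof for general $k$. Our theorem numbers and comments refer to the arXiv version of~\cite{SLR}; we have not checked the argument as it appears in the journal version or in~\cite{AL}.

Related optimality results are known in other models. For $k=1$, Koole and Righter~\cite{KR} show that maximal replication is optimal for new-worse-than-used service times. Chen et al.~\cite{Chen} treat general $k$ with exponential service, in a model where every download thread can keep working on a request until it departs. There the stream of completions has the same law under all work-conserving policies, and a counting argument finishes the proof. That argument is unavailable here, because a server may serve a request only once and can be forced to idle while work remains. Sun et al.~\cite{Sun15} allow such shortages in the thread model and bound the resulting gap from optimality.

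Our tools have precedents. Coupling servers after sorting them, and then comparing partial sums, is a classical method for shortest-queue routing; see Towsley, Sparaggis and Cassandras~\cite{TSC}. Partial sums over requests appear in Smith's proof that shortest-remaining-processing-time scheduling is optimal~\cite{Smith}, and Sun, Koksal and Shroff~\cite{SKS} develop sample-path orderings for systems with replication. Joshi, Liu and Soljanin~\cite{JLS} bound the latency under full redundancy using the fact that a request with $j$ completed copies occupies at most $n-j$ servers. Gao, Iravani and Perry~\cite{GIP} compare partial sums of sorted queue lengths to study the stability of fully redundant systems. The contribution of this paper is the particular ranking and inequality, which together make the comparison across redundancy policies immediate.

\section{System Model: Centralized Buffer}\label{sec:model}

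We use the model and vocabulary of~\cite{SLR}. There are $n$ servers, and $1\le k\le n$. Requests are called \emph{batches} and are numbered $1,2,\ldots$ in order of arrival, with simultaneous arrivals taken in a fixed order. The arrival process is independent of the service times and has finitely many arrivals in each bounded interval. It is otherwise arbitrary. The system starts empty; other initial states are discussed in Appendix~\ref{app:proofs}.

On arrival, batch $b$ places $r_b$ \emph{jobs} in a common buffer, where $k\le r_b\le n$. The number $r_b$ is its \emph{request-degree}. A free server takes a waiting job from the oldest batch that it has not already served, and idles only if there is no such job. Service times are i.i.d.\ exponential with rate $\mu$. When $k$ of its jobs are complete, a batch departs, and its other jobs are removed at no cost.

A \emph{policy} chooses the request-degrees and breaks ties among free servers. It may use the past of the system and independent randomization. \emph{Full redundancy} means $r_b=n$ for every $b$. The \emph{latency} of a batch is the time from its arrival to its departure. The \emph{occupancy} is the number of batches in the system, which is the quantity compared in the proof of~\cite[Theorem~2]{SLR}.

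\begin{example}\label{ex:small}
Let $n=3$ and $k=2$, and call the servers $u,v,w$. Two batches arrive, with $r_1=2$ and $r_2=3$. Servers $u$ and $v$ take batch $1$, and $w$ takes batch $2$. Suppose that $u$ finishes first and moves to batch $2$. Next $w$ finishes and idles, since it may not serve batch $2$ twice. Then $v$ finishes, so batch $1$ departs and $v$ takes the last job of batch $2$. If $v$ now finishes again, batch $2$ departs and the job at $u$ is removed.
\end{example}

The proofs use two consequences of the scheduling rule.
\begin{itemize}
\item[(P1)] Under any policy, a server that has completed a job of batch $b$ never again works on any of the batches $1,\ldots,b$.
\item[(P2)] Under full redundancy, while batch $m$ is in the system, every server that has not completed a job of batch $m$ is working on one of the batches $1,\ldots,m$.
\end{itemize}
For (P1), when the server took its job of batch $b$, no older batch had a job available to it, and no such job can appear later. It also cannot serve $b$ twice. For (P2), batch $m$ has a job for every server, so no server can idle or take a younger batch before completing that job.

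\section{Analytical Results for the Centralized Buffer Setting}\label{sec:results}

Let $F$ be the system with full redundancy, and let $S$ be a system with the same parameters and arrival process under any policy. Write $N_F(t)$ and $N_S(t)$ for their occupancies at time $t$. The proofs of the following results are in Appendix~\ref{app:proofs}.

\begin{theorem}[memoryless service, no removal cost, general $k$]\label{thm:main}
In the model of Section~\ref{sec:model}, the systems $F$ and $S$ can be constructed on one probability space, with the same arrivals, so that whenever $m$ batches have departed from $S$, batches $1,\ldots,m$ have departed from $F$. On every sample path of this construction:
\begin{itemize}
\item[(a)] $N_F(t)\le N_S(t)$ for all $t$;
\item[(b)] for every $M$, the average latency of the first $M$ batches is no larger in $F$ than in $S$.
\end{itemize}
\end{theorem}

These inequalities pass to expectations and to long-run averages. Thus full redundancy minimizes the average latency among all policies, over any number of batches and in the long run. No stability assumption is needed.

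To state the strict part of the theorem, we fix two terms.

\begin{definition}[Strict domination, steady state]
A distribution $p$ on $\{0,1,\ldots\}$ is \emph{strictly dominated} by $q$ if $\sum_{i>j}p(i)\le\sum_{i>j}q(i)$ for all $j$, with strict inequality for some $j$. A probability distribution $\pi$ is the \emph{steady-state distribution} of an occupancy process $N$ if $\frac1T\int_0^T P(N(t)=j)\,dt\to\pi(j)$ for all $j$ as $T\to\infty$.
\end{definition}

In particular, a limiting distribution of $N(t)$ is a steady-state distribution.

\begin{theorem}[memoryless service, no removal cost, general $k$, strictness]\label{thm:strict}
In the model of Section~\ref{sec:model}, suppose that $S$ gives every batch a request-degree smaller than $n$, as it does under any fixed request-degree $r<n$.
\begin{itemize}
\item[(a)] If some batch arrives before time $t$ with positive probability, then the distribution of $N_F(t)$ is strictly dominated by that of $N_S(t)$.
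\item[(b)] If $N_F$ and $N_S$ have steady-state distributions $\pi_F$ and $\pi_S$, not both concentrated at $0$, then $\pi_F$ is strictly dominated by $\pi_S$.
\end{itemize}
\end{theorem}

The excluded cases, left implicit in~\cite{SLR}, are those in which both distributions are the point mass at $0$. When the steady-state means are finite and Little's law applies, part (b) also makes the average latency of $F$ strictly smaller than that of $S$.

\section{System Model: Distributed Buffers}\label{sec:model_dist}

In the distributed model of~\cite{SLR}, each server has its own first-come first-served buffer. When batch $b$ arrives, the policy chooses $r_b$ distinct servers and places one job at each. Everything else is as in Section~\ref{sec:model}.

Property (P1) holds because each server takes its jobs in order of arrival and receives at most one from each batch. Property (P2) holds because under full redundancy each server receives a job from every batch.

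\section{Analytical Results for the Distributed Buffers Setting}\label{sec:results_dist}

In~\cite{SLR}, the distributed result for memoryless service is derived through a further comparison between centralized and distributed scheduling. Here it needs no additional step.

\begin{theorem}[memoryless service, no removal cost, general $k$]\label{thm:distributed}
Theorems~\ref{thm:main} and~\ref{thm:strict} hold as stated in the model of Section~\ref{sec:model_dist}, however the policy chooses the servers for each batch.
\end{theorem}

\section{Conclusions and Open Problems}\label{sec:conclusion}

For first-come first-served exponential servers with free removal, the optimality of full redundancy rests on two facts. Under any policy, a server that has finished with a batch never returns to it or to an older one. Under full redundancy, all the other servers are working on that batch or on older ones until it departs. Ranking the servers turns these facts into a comparison of partial sums.

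The argument does not settle the following questions.
\begin{itemize}
\item For $k>1$, is the average latency monotone in a fixed request-degree $r$? The centralized case $k=1$ is~\cite[Theorem~1]{SLR}. Our proof needs (P2) for the better system, so it does not compare two degrees below $n$.
\item If each batch may use only a subset of the servers, is it best to use the whole subset? This question is raised in~\cite{SLR}. Property (P1) survives in that setting, but (P2) does not.
\end{itemize}

\appendices

\section{Coupling Servers by Identity}\label{app:identity}

The proof of~\cite[Theorem~2]{SLR} gives each server an exponential timer that runs even while the server idles, and applies the same sequence of timer events to both systems. It asserts that, for every policy and every such sequence, the fully redundant system never holds more batches than the other. This assertion is false.

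Take $S$ from Example~\ref{ex:small}, with timer events at $u,w,v,v$ in that order. The numbers of completed jobs of batches $1$ and $2$ evolve as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Event at server & $u$ & $w$ & $v$ & $v$\\
\hline
System $S$ & $(1,0)$ & $(1,1)$ & $(2,1)$ & $(2,2)$\\
System $F$ & $(1,0)$ & $(2,0)$ & $(2,1)$ & $(2,1)$\\
\hline
\end{tabular}
\end{center}
In $F$ the last event is wasted, because $v$ has already served batch $2$. So $S$ is empty while $F$ is not.

The step that fails is the claim that inserting events at $k$ distinct servers always produces one more departure under full redundancy. The sequence $u,v$ produces one departure. Inserting events at $w$ and $v$ gives $u,w,v,v$, which still produces only one.

The example refutes the coupling claim and leaves the theorem intact. Under the coupling below, the same run of $S$ is paired with a run of $F$ that also ends at $(2,2)$.

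\section{Proofs}\label{app:proofs}

We first describe the coupling, which serves for all three theorems.

At each instant, \emph{rank} the servers of a system from $1$ to $n$. Busy servers come first, in increasing order of the number of the batch they are serving. Idle servers come last, and ties follow a fixed order. Give $F$ and $S$ the same arrivals. Independently, generate \emph{service events} as a Poisson process of rate $n\mu$, each with an independent \emph{mark} uniform on $\{1,\ldots,n\}$. At an event with mark $i$, the server of rank $i$ in each system completes its job, if it has one.

Each system has the correct law. Indeed, condition on the arrivals, the event times, the policy's randomization and the earlier marks. This fixes the current ranking, so the next mark selects a uniformly random server. The servers are therefore selected at the points of independent Poisson processes of rate $\mu$, independent of the arrivals and of the randomization. By memorylessness, this is i.i.d.\ exponential service.

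\medskip
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}} (centralized, optimality)]
Let $x_b$ and $y_b$ be the numbers of completed jobs of batch $b$ in $F$ and in $S$. Each is $0$ before the batch arrives and stays at $k$ after it departs. In terms of ranks, (P1) and (P2) give the following.
\begin{itemize}
\item[(R1)] If rank $i$ in $S$ is working on batch $b$, then $y_b<k$ and $i\le n-y_b$. This is because the $y_b$ servers that have completed jobs of $b$ are idle or on younger batches, and so have ranks greater than $i$.
\item[(R2)] If batch $m$ has arrived, $x_m<k$ and $i\le n-x_m$, then rank $i$ in $F$ is working on one of the batches $1,\ldots,m$. This is because at least $n-x_m$ servers are working on these batches, and such servers are ranked first.
\end{itemize}
We claim that at all times
\begin{equation}\label{eq:invariant}
\sum_{b\in J}y_b\;\le\;x_1+\cdots+x_{|J|}\qquad\text{for every finite set $J$ of batches.}
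\end{equation}

Both sides start at $0$ and change only at service events. Suppose that~\eqref{eq:invariant} holds just before an event with mark $i$. Fix $J$ and let $m=|J|$. We may assume that every batch in $J$ has arrived, since dropping the others preserves the left side and cannot increase the right. The event can break the inequality for $J$ only if equality holds and rank $i$ in $S$ is working on some $b\in J$. In that case, subtracting the inequality for $J\setminus\{b\}$ from the equality for $J$ gives $y_b\ge x_m$. By (R1), it follows that $x_m<k$ and $i\le n-x_m$. Batch $m$ has arrived, since the $m$ batches of $J$ have. So by (R2) the event also adds one to $x_1+\cdots+x_m$. This proves~\eqref{eq:invariant}.

Now let $J$ consist of $m$ batches that have departed from $S$. Then $mk\le x_1+\cdots+x_m$, so batches $1,\ldots,m$ have departed from $F$. This gives (a). For (b), let $d_1\le\cdots\le d_M$ be the departure times of batches $1,\ldots,M$ in $S$, sorted. Batch $m$ departs from $F$ by time $d_m$. Sum over $m\le M$ and subtract the sum of the common arrival times.
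\end{proof}

The proof also applies if both systems start in a common non-empty state reachable under full redundancy. In such a state $y=x$, and $x_1\ge x_2\ge\cdots$ by (P2), so~\eqref{eq:invariant} holds initially.

\medskip
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:strict}} (centralized, strictness)]
Theorem~\ref{thm:main}(a) gives domination in both parts, so it remains to show that the distributions differ.

Consider an event with mark $n-k+1$. By (R2), it completes a job in $F$ whenever $F$ is non-empty. However, it never empties $S$. If $S$ is one completion from empty, it holds a single batch $b$ with $k-1$ completed jobs, so at most $r_b-(k-1)\le n-k$ servers are busy.

Fix an integer $K\ge1$ and $\delta>0$. For $t\ge\delta$, let $G_t$ be the event that $1\le N_F(t-\delta)\le K$ and no batch arrives in $(t-\delta,t)$. On $G_t$, at time $t-\delta$ the system $S$ is non-empty and $F$ is $\ell$ completions from empty, for some $1\le\ell\le kK$. Condition on all arrivals and on the history up to $t-\delta$. With probability $e^{-n\mu\delta}(\mu\delta)^\ell/\ell!$, the interval $(t-\delta,t)$ contains exactly $\ell$ service events, all with mark $n-k+1$. These events empty $F$ but not $S$. If $c>0$ is the least of these $kK$ probabilities, then
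\begin{equation}\label{eq:strict}
P\bigl(N_F(t^-)=0<N_S(t^-)\bigr)\;\ge\;c\,P(G_t).
\end{equation}

(a) Choose $K$ and $\delta\le t$ so that, with positive probability, between $1$ and $K$ batches arrive before $t$ and all of them arrive by $t-\delta$. Independently, with positive probability no service event occurs by $t-\delta$. Hence $P(G_t)>0$. Arrivals at time $t$ add equally to both systems, and almost surely no service event occurs at $t$. So~\eqref{eq:strict} gives $P(N_F(t)<N_S(t))>0$. Since $N_F(t)\le N_S(t)$, the distributions differ.

(b) We show that $\pi_F(0)>\pi_S(0)$. This is immediate if $\pi_F(0)=1$. Otherwise, choose $K$, $\varepsilon$ and $\delta>0$ with
\[
\sum_{j>K}\pi_F(j)<\varepsilon
\qquad\text{and}\qquad
\varepsilon+n\mu\delta<\theta:=\sum_{j=1}^{K}\pi_F(j).
\]
There are arbitrarily large $T$ with $P(N_F(T)>K)<\varepsilon$. When $N_F(T)\le K$, the number of arrivals by time $T$ is at most $K$ plus the number of service events by time $T$. Each arrival lies in $(t-\delta,t)$ only for a set of times $t$ of length $\delta$. For these $T$, therefore,
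\[
\int_\delta^T P(G_t)\,dt\;\ge\;\int_0^{T-\delta}P\bigl(1\le N_F(s)\le K\bigr)\,ds\;-\;\varepsilon T\;-\;\delta\,(K+n\mu T).
\]
Since $N_F\le N_S$, the left side of~\eqref{eq:strict} equals $P(N_F(t)=0)-P(N_S(t)=0)$ for almost every $t$. Integrate~\eqref{eq:strict} over $[\delta,T]$, divide by $T$, and let $T\to\infty$ along the chosen values. This gives
\[
\pi_F(0)-\pi_S(0)\;\ge\;c\,(\theta-\varepsilon-n\mu\delta)\;>\;0.\qedhere
\]
\end{proof}

\medskip
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:distributed}} (distributed, optimality and strictness)]
The arguments above use the scheduling rule only through (P1) and (P2). Both were verified for distributed buffers in Section~\ref{sec:model_dist}.
\end{proof}

\end{document}
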